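# Empirical Bayes Estimation of a Binomial Parameter with Arbitrary Priors: Sampling Plans That Attain the Rate 1/n

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With a fixed number of trials, no empirical Bayes estimator of a binomial parameter is asymptotically optimal for all priors. Liang (1989) obtained the rate $n^{-1}$, where $n$ is the number of past problems, for symmetric priors and an even number of trials. Here the prior is unrestricted, and the number $N$ of trials is determined by a sampling plan common to all problems. Let $0=\ell_1\le\ell_2\le\cdots$. We prove that some sequential plan with $\Pr\{N\ge k\mid p\}\le e^{-\ell_k}$ for all $p$ and $k$ admits regret $O(n^{-1})$ at every prior if and only if $\sum_k(\ell_k/k)^{3/2}<\infty$. In that case $N$ can be drawn independently of the trials, and the rate holds uniformly over all priors. For an independent $N$ whose hazard satisfies a regularity condition, we also find the minimax regret up to constant factors, and show that symmetry of the prior does not change its order.

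Key Words and Phrases: empirical Bayes, asymptotically optimal, rate of convergence, minimax regret, binomial sampling plan, symmetric prior.

## 1. INTRODUCTION

Bernoulli trials with success probability $p$ are observed until a sampling plan calls for stopping. A *sampling plan* is a stopping rule, possibly randomized, which takes at least one trial and stops with probability one for each $p$ under consideration. Let $X$ be the observed string of outcomes, $N$ its length and $Y$ its number of successes. Let $p$ be the value of a random variable $P$ with prior distribution $G$. Whatever the plan, the Bayes estimator under squared error loss, given $N=k$ and $Y=y$, is

$$\varphi_G(k,y)=\frac{\int_0^1p^{y+1}(1-p)^{k-y}\,dG(p)}{\int_0^1p^{y}(1-p)^{k-y}\,dG(p)}.\tag{1.1}$$

We also write it as $\varphi_G(X)$, and denote its Bayes risk by $r(G)$. An empirical Bayes estimator $\psi_n$ may use, besides $X$, the data of $n$ independent past problems with the same prior and the same plan. If $Er(G,\psi_n)$ is its overall Bayes risk, its *regret* is

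$$Er(G,\psi_n)-r(G)=E[(\psi_n(X)-\varphi_G(X))^2].\tag{1.2}$$

Let $R_n(\mathcal G)$ be the minimax regret over a class $\mathcal G$ of priors.

For constant $N$, Robbins (1956, 1964) observed that the regret cannot tend to zero for every $G$. The data identify $N$ moments of $G$, whereas (1.1) involves $N+1$. The resulting loss was studied by Skibinsky (1968), and Li and Yang (2026) found its exact exponential order in $N$. Robbins proposed taking one more trial, but his estimator then competes only with the Bayes estimator that ignores this trial; see also Vardeman (1978). Gupta and Liang (1989) assumed a beta prior. Liang (1989) assumed that $G$ is symmetric about $1/2$ and that $N$ is even, and obtained regret $O(n^{-1})$ for each such $G$.

One may ask whether Liang's rate can be reached by choosing the plan instead of restricting the prior. Identifiability alone is not enough. In the normal and Poisson problems, the minimax regret over priors on a compact interval is at least of order $n^{-1}(\log n/\log\log n)^2$ (Polyanskiy and Wu (2021)). The choice of a binomial plan for unbiased estimation goes back to DeGroot (1959). Empirical Bayes problems with varying sample sizes were treated by O'Bryan (1976), and problems with bounded stopping times by Adusumilli, Gu and Tao (2026). We know of no earlier binomial plan for which the rate $n^{-1}$ has been established at all priors.

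In this paper, we determine how heavy the tail of $N$ must be for that rate. For a nondecreasing sequence $\ell=(\ell_k)_{k\ge1}$ in $[0,\infty]$, put

$$W_n(\ell)=\sum_{k=1}^\infty\left(\frac{\min(\ell_k,\log n)}{k}\right)^{3/2}.\tag{1.3}$$

In Sections 2 and 3, $N$ is independent of the trials, $\Pr\{N\ge k\}=e^{-\ell_k}$, and the hazard of $N$ is regular (Assumption A). We construct an estimator with regret $O((1+W_n(\ell))/n)$ uniformly over all priors. In Section 4 we prove a minimax lower bound $(cW_n(\ell)-C)/n$, for large $n$, for *every* plan whose tail is at most $e^{-\ell_k}$. In Section 5 these bounds give the criterion $\sum_k(\ell_k/k)^{3/2}<\infty$. Among the tails $\exp(1-k^\beta)$, the rate $n^{-1}$ is thus possible exactly when $\beta<1/3$. In particular, adding an arbitrarily small expected number of trials to a fixed sample makes the rate $n^{-1}$ attainable, in the usual sense (1.2), with no assumption on the prior.

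Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless a dependence is indicated.

## 2. CONSTRUCTION OF EMPIRICAL BAYES ESTIMATORS

Let $X_1,\dots,X_n$, $n\ge2$, be the past strings, with lengths $N_1,\dots,N_n$, and let $X_{n+1}=X$. In this section and the next, write

$$\ell_k=-\log\Pr\{N\ge k\},\qquad h_k=\frac{\Pr\{N=k\}}{\Pr\{N>k\}}.$$

**Assumption A:** $N$ is unbounded and is independent of $P$ and of the trials. There is a constant $A$ such that $kh_k\le A(1+\ell_k)$ for all $k\ge1$.

The assumption holds for geometric tails, power-law tails, and Weibull tails with exponent at most one. Since $\ell_{k+1}-\ell_k=\log(1+h_k)\le h_k$, it gives $1+\ell_{k+1}\le(1+A/k)(1+\ell_k)$, and hence

$$1+\ell_{2k}\le e^A(1+\ell_k).\tag{2.1}$$

Given $z$ successes in $2K$ trials, the probability of $y$ successes among the first $K$ is

$$Q(y,z)=\binom Ky\binom K{z-y}\Big/\binom{2K}z,\qquad 0\le y\le K,\quad 0\le z\le 2K.$$

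The following approximation of this matrix is used for both the upper and the lower bound.

**Lemma 2.1.** There is an absolute constant $C_1\ge1$ with the following property. For every integer $K\ge1$ and real $L\ge1$, there is a matrix $B=B_{K,L}$ of rank at most $C_1\sqrt{KL}$ such that

$$[Q(y,z)-B(y,z)]^2\le e^{-L}Q(y,z)\quad\text{for all }y,z.\tag{2.2}$$

Proof: If $L\ge K$, take $B=Q$. Suppose $L<K$. Since $Q(y,z)=Q(K-y,2K-z)$, it suffices to construct the rows $y\le K/2$. The rows $y<576L$ are copied from $Q$; there are at most $577\sqrt{KL}$ of them.

Cover $[576L,K/2]$ by consecutive intervals $[v,v+w)$, where $576L\le v\le K/2$ and $w=\sqrt{vL}\le v/24$. Since $\sqrt{v+w}-\sqrt v\ge\sqrt L/3$, at most $4\sqrt{K/L}$ intervals are needed. It is therefore enough to approximate the rows $y\in[v,v+w)$ by a matrix of rank at most $CL$.

If $|z-2v|\ge5w$, set $B(y,z)=0$. Here $s=|z-2y|\ge3w$ and $z\le2v+2w+s$. For $z\ge1$, the inequality for sampling without replacement (Hoeffding (1963), Theorems 1 and 4) gives

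$$Q(y,z)\le\exp\Big(-\frac{s^2}{2z}\Big)\le\exp\Big(-\frac{9w^2}{4v+10w}\Big)\le e^{-L}.$$

Also $Q(y,0)=0$. So (2.2) holds for these $z$.

If $|z-2v|<5w$, then $|z-y-v|\le6w$. Consider

$$\gamma(\xi)=\log\frac{K!}{\Gamma(\xi+1)\Gamma(K-\xi+1)}$$

on the complex disc $|\xi-v|\le12w$. On this disc, $\xi$ and $K-\xi$ have real parts at least $v/2$. Thus $\gamma$ is analytic, and

$$|\gamma''(\xi)|\le\sum_{i\ge1}\big(|\xi+i|^{-2}+|K-\xi+i|^{-2}\big)\le 4/v.$$

Hence $\gamma_2(\xi)=\gamma(\xi)-\gamma(v)-\gamma'(v)(\xi-v)$ satisfies $|\gamma_2|\le288L$ on the disc. Let $q$ be the Taylor polynomial of $e^{\gamma_2}$ at $v$ of degree $D=\lceil577L/\log2\rceil$. By Cauchy's estimates,

$$|q(\xi)e^{-\gamma_2(\xi)}-1|\le2^{-D}e^{576L}\le e^{-L}\quad\text{for }|\xi-v|\le6w.$$

Set

$$B(y,z)=Q(y,z)\,q(z-y)e^{-\gamma_2(z-y)}=\binom Ky\binom{2K}z^{-1}e^{\gamma(v)+\gamma'(v)(z-y-v)}q(z-y).$$

Then $|Q-B|\le e^{-L}Q$, which implies (2.2). On these rows, $B$ is the product of a function of $y$, a function of $z$ (including the indicator of $|z-2v|<5w$), and $q(z-y)$. Its rank there is at most $D+1$. □

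We now construct the estimator. The few long strings are used to estimate the small remainder left by Lemma 2.1. What is left is a problem of low dimension, in which strings of all lengths are used.

Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, and fix $K\in\{2,4,8,\dots\}$. Let $M$ be the number of $j\le n_1$ with $N_j\ge2K$. For each such $j$, let $Z_j$ be the number of successes in the first $2K$ trials of $X_j$. Put

$$M'=\max(M,1),\qquad L=\log\frac{(K+5)^2n}{M'},\qquad B=B_{K,L},$$

$$\hat\rho(y)=\frac1{M'}\sum_{j\le n_1:\,N_j\ge2K}[Q(y,Z_j)-B(y,Z_j)],\qquad y=0,\dots,K.$$

Let $\mathcal C$ be the set of probability vectors on $\{0,\dots,K\}$ that lie in the linear span of $\hat\rho$, the constant vector, and the columns of $B$. This is a convex polytope containing the uniform vector. Its dimension $d$ is at most $1+C_1\sqrt{KL}$.

For a probability vector $g$ and a string $x$ of length $k\le K$ with $y$ successes, define

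$$g[x]=\sum_{s=0}^K g(s)\binom{K-k}{s-y}\Big/\binom Ks .$$

This is the probability that an exchangeable string of length $K$, whose number of successes has law $g$, begins with $x$. It is linear in $g$. Let $X_j^K$ consist of the first $\min(N_j,K)$ outcomes of $X_j$, and let

$$\hat g=\frac{\int_{\mathcal C}g\prod_{j=n_1+1}^ng[X_j^K]\,dg}{\int_{\mathcal C}\prod_{j=n_1+1}^ng[X_j^K]\,dg},\tag{2.3}$$

where $dg$ is $d$-dimensional Lebesgue measure. All coordinates of $\hat g$ are positive. For $0\le k<K$, put

$$\varphi_{n,K}(k,y)=\hat g[x1]/\hat g[x],$$

where $x$ is any string of length $k$ with $y$ successes, and $x1$ is $x$ followed by a success. The proposed estimator is

$$\varphi_n^*(k,y)=\varphi_{n,K}(k,y),\quad\text{where $K$ is the power of two with }K/2\le k<K.$$

**Remark 2.1.** The estimator takes values in $[0,1]$. It requires no knowledge of the law of $N$ or of the constant $A$.

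## 3. ASYMPTOTIC OPTIMALITY

**Definition 3.1.** Let $\beta_n\to0$. Estimators $\{\psi_n\}$ are asymptotically optimal of order $\beta_n$ relative to $G$ if their regret at $G$ is $O(\beta_n)$. They are *uniformly* asymptotically optimal of order $\beta_n$ if the supremum of the regret over all priors on $[0,1]$ is $O(\beta_n)$.

Assumption A is in force in this section. Fix $G$ and $K$, and let $f$ be the marginal law of the number of successes in $K$ trials. Then $f[x]=\int p^y(1-p)^{k-y}dG(p)$, so that $\varphi_G(k,y)=f[x1]/f[x]$. Write $\mathrm{KL}(f,g)=\sum_yf(y)\log(f(y)/g(y))$.

**Lemma 3.1.** (a) There is a vector $g_0\in\mathcal C$, depending only on $G$ and $X_1,\dots,X_{n_1}$, such that $E\,\mathrm{KL}(f,g_0)\le1/n$.

(b) $Ed\le C\sqrt{K(\log K+\ell_{2K})}$.

Proof: (a) Condition on $N_1,\dots,N_{n_1}$. Then $B$ is fixed, and the $Z_j$ are independent copies of $Z$, the number of successes in $2K$ trials. We have $f(y)=EQ(y,Z)$. Let $\rho(y)=E[Q(y,Z)-B(y,Z)]$ and $\zeta=\hat\rho-\rho$. By (2.2),

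$$E\zeta(y)^2\le\frac{e^{-L}f(y)}{M'}=\frac{f(y)}{(K+5)^2n}.$$

For $M\ge1$ this is a variance bound, and for $M=0$ it follows from Jensen's inequality. In particular, $\zeta(y)=0$ almost surely if $f(y)=0$. Put $\chi=\sum_{f(y)>0}\zeta(y)^2/f(y)$. Then $E\chi\le1/((K+5)n)$.

Since $|\zeta(y)|\le\sqrt{f(y)\chi}\le(f(y)+\chi)/2$, the vector $\tilde g(y)=f(y)+\zeta(y)+\chi/2$ satisfies $\tilde g\ge f/2$. Also $f+\zeta=EB(\cdot,Z)+\hat\rho$. Hence $g_0=\tilde g/\sum_y\tilde g(y)$ belongs to $\mathcal C$. Using $\log a\le a-1$ for the normalizing constant,

$$\mathrm{KL}(f,g_0)\le\sum_y\Big[f(y)\log\frac{f(y)}{\tilde g(y)}+\tilde g(y)-f(y)\Big].$$

Now $s-\log(1+s)\le\min(s^2,|s|)$ for $s\ge-1/2$. So the term indexed by $y$ is at most $4\zeta(y)^2/f(y)$ if $f(y)>0$ and $|\zeta(y)|\ge\chi/2$, and at most $\chi$ otherwise. Thus $\mathrm{KL}(f,g_0)\le(K+5)\chi$, which proves (a).

(b) $M$ is binomial with parameters $n_1$ and $e^{-\ell_{2K}}$. Therefore

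$$E\frac1{M'}\le E\frac2{M+1}\le\frac{2e^{\ell_{2K}}}{n_1+1}\le\frac{4e^{\ell_{2K}}}n.$$

By Jensen's inequality, $EL\le\log(4(K+5)^2)+\ell_{2K}$ and $Ed\le1+C_1\sqrt{K\,EL}$. □

The next lemma extends a familiar property of Laplace's rule of succession to the convex set $\mathcal C$. Its proof is a leave-one-out form of the shrinking argument that Blum and Kalai (1999) gave for the universal portfolio of Cover (1991). Compton et al. (2026) obtained Kullback–Leibler risk of order $d/n$ for correctly specified mixtures by a different method. Here $f$ need not belong to $\mathcal C$.

**Lemma 3.2.** Conditionally on $X_1,\dots,X_{n_1}$, for every $g_0\in\mathcal C$,

$$E\,\frac{g_0[X_{n+1}^K]}{\hat g[X_{n+1}^K]}\le1+\frac d{n_2+1}.$$

Proof: Denote the $n_2+1$ strings $X^K_{n_1+1},\dots,X^K_{n+1}$ by $x_i$. Let $S=\int_{\mathcal C}\prod_ig[x_i]\,dg$, and let $S_i$ be the same integral without the $i$th factor. For $0\le t<1$, the map $g\mapsto(1-t)g+tg_0$ sends $\mathcal C$ into itself and has Jacobian $(1-t)^d$. Thus

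$$\int_{\mathcal C}\prod_i\big((1-t)g[x_i]+tg_0[x_i]\big)\,dg\le(1-t)^{-d}S,$$

with equality at $t=0$. Comparing right derivatives at $t=0$ gives

$$\sum_ig_0[x_i]\,S_i/S\le n_2+1+d.$$

By linearity, $S/S_i$ is the value at $x_i$ of the estimate (2.3) computed from the other $n_2$ strings. The strings are exchangeable, so all terms on the left have the same expectation. □

Let $Y^{(k)}$ be the number of successes in $k$ trials of a new problem, and put

$$\Delta_{K,k}=E\big[(\varphi_{n,K}(k,Y^{(k)})-\varphi_G(k,Y^{(k)}))^2\big].$$

**Lemma 3.3.** $\displaystyle\sum_{k=0}^{K-1}\Pr\{N>k\}\,\Delta_{K,k}\le\frac Cn\sqrt{K(\log K+\ell_{2K})}.$

Proof: Write $x=X_{n+1}^K$, and take $g_0$ from Lemma 3.1. The length of $x$ is independent of the trials, so the data processing inequality gives $E\log(f[x]/g_0[x])\le E\,\mathrm{KL}(f,g_0)$. Together with Lemma 3.2, this yields

$$E\log\frac{f[x]}{\hat g[x]}\le\frac1n+\frac{Ed}{n_2+1}.\tag{3.1}$$

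Factor $f[x]$ and $\hat g[x]$ into successive conditional probabilities. For $k<K$, trial $k+1$ occurs in $x$ with probability $\Pr\{N>k\}$. When it occurs, its expected contribution to the left side of (3.1) is the expected divergence between the Bernoulli laws with parameters $\varphi_G(k,Y^{(k)})$ and $\varphi_{n,K}(k,Y^{(k)})$. By Pinsker's inequality, this is at least $2\Delta_{K,k}$. Lemma 3.1(b) completes the proof. □

**Theorem 3.1.** Under Assumption A, there is a constant $C_A$, depending only on $A$, such that for all $n\ge2$ and all priors $G$ on $[0,1]$,

$$Er(G,\varphi_n^*)-r(G)\le C_A\,\frac{1+W_n(\ell)}n .$$

Proof: The regret equals

$$\sum_{K=2,4,\dots}\ \sum_{K/2\le k<K}\Pr\{N=k\}\,\Delta_{K,k}.$$

Since $\Delta_{K,k}\le1$, all the $K$ with $\ell_{K/2}>\log n$ together contribute at most $1/n$.

Let $\ell_{K/2}\le\log n$. For $K/2\le k<K$, Assumption A gives

$$\Pr\{N=k\}\le\frac{2A(1+\ell_K)}K\Pr\{N>k\}.$$

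By Lemma 3.3 and (2.1), the inner sum is at most

$$\frac{C_A}n\Big(K^{-1/2}(\log K)^{3/2}+K^{-1/2}\ell_{K/2}^{3/2}\Big).$$

The first term in parentheses is summable over the powers of two. The second is at most $2\sum_{K/2\le k<K}(\min(\ell_k,\log n)/k)^{3/2}$. Summing over $K$ proves the theorem. □

## 4. LOWER BOUNDS FOR THE REGRET

The plan is now arbitrary, and stopping may depend on the outcomes. For $n\ge256$, put

$$m=\lfloor n^{1/8}\rfloor,\qquad\varepsilon=2\pi^2m^6/n\le20n^{-1/4}.$$

Let $E_0$ denote expectation under a prior $G_0$. For a bounded function $u$, define

$$a_u(x)=E_0[u(P)\mid X=x],\qquad c_u(x)=\mathrm{Cov}_0(P,u(P)\mid X=x).$$

These operators also underlie the lower bounds of Polyanskiy and Wu (2021). For functions $u_j$, we abbreviate $a_{u_j},c_{u_j}$ to $a_j,c_j$.

**Lemma 4.1.** Let $\{u_j\}$ be a family of at most $m$ functions with $E_0u_j(P)=0$ and $\sum_ju_j^2\le m^2$ on the support of $G_0$. Suppose $E_0a_ja_l=0$ for $j\ne l$, and put

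$$\mu_j=E_0a_j^2,\qquad\nu_j=\mu_j+\varepsilon,\qquad T=\sum_jE_0c_j^2/\nu_j.$$

If $\mathcal G$ contains every prior $(1+u)\,dG_0$ with $u$ in the span of the $u_j$ and $|u|\le1/(2m)$, then

$$nR_n(\mathcal G)\ge\frac T8-\frac1{4m}.$$

Proof: Let $b=1/(2m^3)$. Take independent $\theta_j$ with density $b^{-1}\cos^2(\pi\theta/(2b))$ on $[-b,b]$, whose Fisher information is $\pi^2/b^2=2n\varepsilon$. Then $u=\sum_j\theta_ju_j$ satisfies $|u|\le1/(2m)$. Under $(1+u)\,dG_0$, the probability function of $X$ and the Bayes estimator are

$$f_\theta=f_0(1+a_u)\ge f_0/2,\qquad\varphi_\theta=\varphi_{G_0}+\frac{c_u}{1+a_u}.$$

The information matrix of one observation is at most $2\,\mathrm{diag}(\mu_j)$. So the score in $\theta$ of the joint density of $(\theta,X_1,\dots,X_n)$ has covariance matrix at most $2n\,\mathrm{diag}(\nu_j)$.

We may assume $0\le\psi_n\le1$. For fixed $x$, integration by parts shows that the expected product of $\psi_n(x)-\varphi_\theta(x)$ and the $j$th score is $E\,\partial_j\varphi_\theta(x)$. The Cauchy–Schwarz inequality now gives the van Trees inequality (Gill and Levit (1995))

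$$E(\psi_n(x)-\varphi_\theta(x))^2\ge\sum_j\frac{(E\,\partial_j\varphi_\theta(x))^2}{2n\nu_j}.\tag{4.1}$$

Here $E\,\partial_j\varphi_\theta=\alpha c_j-\alpha'a_j$, where, with expectations over $\theta$,

$$\alpha=E\frac1{1+a_u}\ge1,\qquad|\alpha'|=\Big|E\frac{c_u}{(1+a_u)^2}\Big|\le\frac1m.$$

Hence $(E\,\partial_j\varphi_\theta)^2\ge c_j^2/2-a_j^2/m^2$. Multiply (4.1) by $f_0(x)/2$ and sum over $x$. □

To bound $T$ without knowing the plan, let $G_0$ put masses $w_i>0$ on equally spaced points $p_1<\dots<p_m$ with spacing $s$. On $L^2(G_0)$, define the operator $J$ by $\langle Ju,v\rangle=E_0a_ua_v$. It is self-adjoint, $0\le J\le 1$, and it fixes the constants. Let $u_0\equiv1,u_1,\dots,u_{m-1}$ be an orthonormal eigenbasis, with eigenvalues $1=\mu_0\ge\mu_1\ge\cdots$. The $a_j$ are then orthogonal, and $\sum_ju_j(p_i)^2=1/w_i$.

Define $\nu_j$ and $T$ as in Lemma 4.1. The index $j=0$ contributes nothing to $T$, because $c_0=0$. Put

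$$\Psi_j=\log(\nu_0/\nu_j).$$

Let $V$ be multiplication by $p$ on $L^2(G_0)$, and $V_{jl}=\langle Vu_j,u_l\rangle$.

Part (a) below says that $T$ controls the commutator of $V$ with $\log(J+\varepsilon)$. Part (b) bounds such commutators from below by pairing them with a Hilbert transform, a classical device in operator theory; compare Putnam (1967) and Voiculescu (1979).

**Lemma 4.2.** (a) $\sum_{j,l}V_{jl}^2(\Psi_j-\Psi_l)^2\le4T$.

(b) Suppose $w_i\le\kappa s$ for all $i$, and let $r\ge1$ satisfy $r\kappa s\le1/2$. If $F_0\ge F_1\ge\dots\ge0$ and $F_j=0$ for $j\ge r$, then

$$\sum_{j,l}V_{jl}^2(F_j-F_l)^2\ge\frac{F_0^2}{8\pi^2\kappa^2r}.$$

Proof: (a) Since $a_{Vu}=\varphi_{G_0}a_u+c_u$, we have

$$\mu_lV_{jl}=\langle JVu_j,u_l\rangle=E_0[\varphi_{G_0}a_ja_l]+E_0[c_ja_l].$$

Interchanging $j$ and $l$ and subtracting,

$$(\nu_l-\nu_j)V_{jl}=E_0[c_ja_l]-E_0[c_la_j].$$

By Bessel's inequality, $\sum_l(E_0[c_ja_l])^2/\nu_l\le E_0c_j^2$. Hence

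$$\sum_{j,l}V_{jl}^2\frac{(\nu_j-\nu_l)^2}{\nu_j\nu_l}\le4T.$$

Part (a) follows from

$$\frac{(\nu_j-\nu_l)^2}{\nu_j\nu_l}=4\sinh^2\frac{\Psi_j-\Psi_l}2\ge(\Psi_j-\Psi_l)^2.\tag{4.2}$$

(b) Define operators $F$ and $H$ by

$$Fu_j=F_ju_j,\qquad(Hu)(p_i)=\sum_{l\ne i}\frac{w_lu(p_l)}{p_i-p_l}.$$

Hilbert's inequality states that the matrix with entries $1/(i-l)$ off the diagonal and zeros on it has norm at most $\pi$ (Hardy, Littlewood and Pólya (1952), Section 8.12). It gives $\|H\|\le\pi\kappa$ on $L^2(G_0)$. Also,

$$((VH-HV)u)(p_i)=\langle u,1\rangle-w_iu(p_i).$$

Since $\langle F1,1\rangle=F_0$ and $\operatorname{tr}F\le rF_0$, it follows that

$$\operatorname{tr}((FV-VF)H)=\operatorname{tr}(F(VH-HV))\ge F_0-\kappa s\operatorname{tr}F\ge F_0/2.$$

The operator $FV-VF$ has rank at most $2r$. So the left side is at most $\pi\kappa\sqrt{2r}$ times the Hilbert–Schmidt norm of $FV-VF$. The square of that norm is $\sum_{j,l}V_{jl}^2(F_j-F_l)^2$. □

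**Lemma 4.3.** Let $K\ge1$ and $t\ge1$. Suppose $\Pr\{N>K\mid p_i\}\le e^{-t}$ for all $i$. Then $\mu_r\le2e^{-t}$ whenever $C_1\sqrt{K(t+\log(K+1))}\le r<m$.

Proof: Imagine that the trials continue after stopping. Let $Y^{(K)}$ and $Z$ count the successes in the first $K$ and the first $2K$ trials. If $x$ has length at most $K$, then $\Pr\{X=x\mid Y^{(K)},P\}$ does not depend on $P$. So $a_u(X)=E_0[E_0[u(P)\mid Y^{(K)}]\mid X]$ on $\{N\le K\}$. Applying Jensen's inequality on this event and on its complement,

$$\langle Ju,u\rangle\le E_0\big(E_0[u(P)\mid Y^{(K)}]\big)^2+e^{-t}\|u\|^2.\tag{4.3}$$

Take $L=t+\log(K+1)$ and $B=B_{K,L}$. The equations $E_0[u(P)B(y,Z)]=0$, $0\le y\le K$, define a subspace of codimension at most $\operatorname{rank}B\le r$. On this subspace, the Cauchy–Schwarz inequality and (2.2) give

$$\big(E_0[u(P)1\{Y^{(K)}=y\}]\big)^2=\big(E_0[u(P)(Q-B)(y,Z)]\big)^2\le e^{-L}\|u\|^2\Pr\{Y^{(K)}=y\}.$$

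So the first term on the right of (4.3) is at most $(K+1)e^{-L}\|u\|^2=e^{-t}\|u\|^2$. The Courant–Fischer theorem completes the proof. □

**Theorem 4.1.** Let $I\subset[0,1]$ be a closed interval of positive length, and let $\ell$ be a nondecreasing sequence in $[0,\infty]$. Consider any plan with

$$\Pr\{N\ge k\mid p\}\le e^{-\ell_k}\quad\text{for all }p\in I,\ k\ge1.$$

Let $G_*$ have a positive continuous density $g_*$ on $I$, and let $\mathcal G$ contain a weak neighborhood of $G_*$ in the set of priors on $I$. Then, for all sufficiently large $n$,

$$nR_n(\mathcal G)\ge cW_n(\ell)-C,$$

where $c$ and $C$ depend only on $g_*$.

Proof: Take $m$ points of $I$ with spacing $s=|I|/m$, and masses $w_i$ proportional to $g_*(p_i)$. Put $\kappa=2\max g_*$. For large $n$ we have $m^{-2}\le w_i\le\kappa s$, and all priors $(1+u)\,dG_0$ with $|u|\le1/(2m)$ lie in $\mathcal G$. Thus Lemma 4.1 applies to $u_1,\dots,u_{m-1}$.

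For $t\in\{32,64,128,\dots\}$, let $k_t=\min\{k:\ell_k\ge t\}$, with $\min\emptyset=\infty$. Let $\mathcal T$ consist of those $t$ for which $t\le\log n$ and $k_t\le t^4$. We have

$$\min(\ell_k,\log n)^{3/2}\le32^{3/2}+\sum_{t\le\min(\ell_k,\log n)}(2t)^{3/2}$$

and $\sum_{k\ge k_t}k^{-3/2}\le3k_t^{-1/2}$. If $k_t>t^4$, then $t^{3/2}k_t^{-1/2}\le t^{-1/2}$, which is summable over these $t$. Consequently

$$W_n(\ell)\le C+C\sum_{t\in\mathcal T}t^{3/2}k_t^{-1/2}.\tag{4.4}$$

For $t\in\mathcal T$, let $r_t=\lceil C_1\sqrt{2k_tt}\,\rceil$. Then $r_t\le C(\log n)^{5/2}$, so for large $n$ we have $r_t<m$ and $r_t\kappa s\le1/2$. Since $\log(k_t+1)\le t$, Lemma 4.3 gives

$$\mu_{r_t}\le2e^{-t}.\tag{4.5}$$

Also $\varepsilon\le20e^{-t/4}$. Hence $\Psi_{r_t}\ge t/4-\log22\ge t/8$.

Let $F_j^t$ be the length of $[\Psi_j,\infty)\cap[t/16,t/8]$. It is nonincreasing in $j$, with $F_0^t=t/16$ and $F_j^t=0$ for $j\ge r_t$. The intervals $[t/16,t/8]$ have disjoint interiors, so

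$$\sum_{t\in\mathcal T}(F_j^t-F_l^t)^2\le(\Psi_j-\Psi_l)^2.\tag{4.6}$$

The two parts of Lemma 4.2 now yield

$$4T\ge\sum_{t\in\mathcal T}\frac{(t/16)^2}{8\pi^2\kappa^2r_t}\ge\frac c{\kappa^2}\sum_{t\in\mathcal T}t^{3/2}k_t^{-1/2}.$$

The theorem follows from (4.4) and Lemma 4.1. □

Let $\mathcal S$ be the class of priors symmetric about $1/2$. It contains no weak neighborhood, so it needs a separate argument.

**Theorem 4.2.** Under Assumption A, with $\ell_k=-\log\Pr\{N\ge k\}$, we have $nR_n(\mathcal S)\ge c(1+W_n(\ell))$ for all sufficiently large $n$. The constant $c$ depends on the law of $N$.

Proof: Constants in this proof may depend on the law of $N$. If $h_k=\max_{i\le k}h_i$, then Assumption A gives $h_k\le A(1+\log(1+h_k))$. Hence $\bar h=\sup_kh_k$ is finite.

Let $G_0$ be uniform on $[0,1]$, and let $u_j$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $u_j^2\le2j+1$, and those of even degree are symmetric about $1/2$. Given $N=k$, the $a_j$ are orthogonal with mean squares

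$$\lambda_{k,j}=\prod_{i=1}^j\frac{k+1-i}{k+1+i}.$$

This is the beta–binomial spectral decomposition; see Diaconis, Khare and Saloff-Coste (2008). Thus $\mu_j=E\lambda_{N,j}$ is nonincreasing in $j$. Define $\nu_j$ and $\Psi_j$ as before. We apply Lemma 4.1 to the $u_j$ with $j$ even and $2\le j<m$, and $T$ denotes the sum over these $j$.

Integration by parts against the beta posterior gives $c_u=a_{p(1-p)u'}/(N+2)$. By the Legendre recurrence, $p(1-p)u_j'$ is a linear combination of $u_{j-1}$ and $u_{j+1}$, in which $u_{j-1}$ has coefficient $j(j+1)/(2\sqrt{4j^2-1})\ge(j+1)/4$. Therefore

$$E_0c_j^2\ge\frac{(j+1)^2}{16}\,\eta_j,\qquad\text{where }\eta_j=E\frac{\lambda_{N,j-1}}{(N+2)^2}.\tag{4.7}$$

Next, $\lambda_{k,j-1}-\lambda_{k,j}\le2j\lambda_{k,j-1}/(k+2)$. The Cauchy–Schwarz inequality gives $(\mu_{j-1}-\mu_j)^2\le4j^2\mu_{j-1}\eta_j$. By (4.2),

$$(\Psi_j-\Psi_{j-1})^2\le4j^2\eta_j/\nu_j\qquad(j\ge1).\tag{4.8}$$

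To handle odd indices, note that $\lambda_{k,j}$ is nondecreasing in $k$, and that for $j\le k$,

$$\frac{\lambda_{k+1,j+1}}{\lambda_{k,j}}=\frac{(k+1)(k+2)}{(k+j+2)(k+j+3)}\ge\frac14.$$

Since $\Pr\{N-1\ge k\}\ge\Pr\{N\ge k\}/(1+\bar h)$, we get

$$\mu_{j+1}\ge\tfrac14E\lambda_{N-1,j}\ge\frac{\mu_j}{4(1+\bar h)}.$$

Thus $\nu_{j+1}\ge c\nu_j$. Also $\eta_{j+1}\le\eta_j$. By (4.7) and (4.8), the term $E_0c_j^2/\nu_j$ is therefore at least a constant times $(\Psi_j-\Psi_{j-1})^2+(\Psi_{j+1}-\Psi_j)^2$. Moreover $\Psi_1\le\log3$, because $\mu_1\ge1/3$. Hence

$$\sum_{j=1}^{m-1}(\Psi_j-\Psi_{j-1})^2\le C(T+1).\tag{4.9}$$

Take $\mathcal T,k_t,r_t,F_j^t$ as in the preceding proof. Since $\lambda_{k,j}\le\exp(-j^2/(k+1))$, we have $\mu_{r_t}\le\Pr\{N>k_t\}+\lambda_{k_t,r_t}\le2e^{-t}$. So (4.5) holds again, and $F^t_{r_t}=0$. By the Cauchy–Schwarz inequality,

$$\sum_{j=1}^{r_t}(F_{j-1}^t-F_j^t)^2\ge(t/16)^2/r_t.$$

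Combining this with (4.4), (4.6) and (4.9) gives $T\ge cW_n(\ell)-C$. The term $j=2$ alone keeps $T$ bounded away from zero, by (4.7). Hence $T\ge c(1+W_n(\ell))$, and Lemma 4.1 completes the proof. □

## 5. OPTIMAL RATES OF CONVERGENCE

Let $\mathcal P$ be the class of all priors on $[0,1]$. Theorems 3.1 and 4.2 give the exact order of the minimax regret.

**Theorem 5.1.** Under Assumption A, with $\ell_k=-\log\Pr\{N\ge k\}$,

$$R_n(\mathcal P)\asymp R_n(\mathcal S)\asymp\frac{1+W_n(\ell)}n\qquad(n\to\infty),$$

with constants depending on the law of $N$. The estimators $\varphi_n^*$ attain this order.

Our main result needs no regularity condition on the prescribed tail.

**Theorem 5.2.** Let $0=\ell_1\le\ell_2\le\dots\le\infty$, and consider the sampling plans satisfying

$$\Pr\{N\ge k\mid p\}\le e^{-\ell_k}\quad\text{for all }p\in[0,1],\ k\ge1.\tag{5.1}$$

The following statements are equivalent.

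(a) $\sum_{k\ge1}(\ell_k/k)^{3/2}<\infty$.

(b) For some plan satisfying (5.1), with $N$ independent of the trials, the estimators $\varphi_n^*$ are uniformly asymptotically optimal of order $n^{-1}$.

(c) For some plan satisfying (5.1), some sequence of estimators is asymptotically optimal of order $n^{-1}$ relative to each $G\in\mathcal P$.

Proof: Assume (a). Define

$$\tau_k=2\sum_{j\ge k}\frac{1+\ell_j}{j^2},\qquad\ell_k^*=\sum_{i=1}^{k-1}\tau_i.$$

Hardy's inequality and its dual state that the maps $(x_k)\mapsto(k^{-1}\sum_{j\le k}x_j)$ and $(x_k)\mapsto(\sum_{j\ge k}x_j/j)$ preserve summability of $3/2$-th powers (Hardy, Littlewood and Pólya (1952), Theorems 326 and 331). Hence $\sum_k\tau_k^{3/2}<\infty$ and $\sum_k(\ell_k^*/k)^{3/2}<\infty$.

The sequence $\tau_k$ is decreasing, and $\tau_k\ge2(1+\ell_k)/k$. So $\ell_k^*\to\infty$, and $\ell_k^*\ge(k-1)\tau_k\ge\ell_k$ for $k\ge2$. Draw $N$ independently of the trials with $\Pr\{N\ge k\}=e^{-\ell_k^*}$. This plan satisfies (5.1). It also satisfies Assumption A, because

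$$kh_k=k(e^{\tau_k}-1)\le e^{\tau_1}k\tau_k\le e^{\tau_1}(\tau_1+\ell_k^*).$$

Since $W_n(\ell^*)$ is bounded, Theorem 3.1 gives (b). Clearly (b) implies (c).

Assume (c), with estimators $\psi_n$ that we may take to have values in $[0,1]$. Let $f_G$ be the marginal probability function of $X$. The regret is a sum, over all values $(x_1,\dots,x_n,x)$ of the data, of the nonnegative terms

$$f_G(x_1)\cdots f_G(x_n)\,f_G(x)\,(\psi_n(x)-\varphi_G(x))^2.$$

Each term is weakly continuous in $G$, since $\Pr\{X=x\mid p\}$ is a polynomial in $p$ and the last factor is at most one. So the regret is lower semicontinuous, and the sets

$$\mathcal G_a=\{G:\ n[Er(G,\psi_n)-r(G)]\le a\text{ for all }n\},\qquad a=1,2,\dots,$$

are closed. By (c), they cover the compact metrizable space $\mathcal P$. By Baire's theorem, some $\mathcal G_a$ has nonempty interior. That interior contains a prior with a positive continuous density on $[0,1]$, as such priors are dense. Theorem 4.1 now gives $cW_n(\ell)-C\le a$ for all large $n$. Statement (a) follows by monotone convergence. □

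**Corollary 5.1.** (a) Let $N$ be independent of $P$ and of the trials, with $\Pr\{N\ge k\}=\exp(1-k^\beta)$ and $0<\beta\le1$. Then

$$nR_n(\mathcal P)\asymp\begin{cases}1,&\beta<1/3,\\ \log\log n,&\beta=1/3,\\ (\log n)^{(3\beta-1)/(2\beta)},&1/3<\beta\le1.\end{cases}$$

(b) For every integer $N_0\ge1$ and every $\delta>0$, there is a plan with $N\ge N_0$, $EN\le N_0+\delta$ and all moments of $N$ finite, under which $\varphi_n^*$ is uniformly asymptotically optimal of order $n^{-1}$.

Proof: (a) Here $1+\ell_k=k^\beta$ and $h_k\le(e-1)k^{\beta-1}$, so Assumption A holds. Let $k_n=(\log n)^{1/\beta}$. The terms of (1.3) with $2\le k\le k_n$ are of order $k^{3(\beta-1)/2}$. The later terms have a sum of order $k_n^{(3\beta-1)/2}$. Apply Theorem 5.1.

(b) Take $N$ independent of the trials, with $\Pr\{N\ge k\}=1$ for $k\le N_0$ and $\Pr\{N\ge k\}=\delta'\exp(-k^{1/4})$ for $k>N_0$, where $\delta'>0$ is small enough. Assumption A holds and $W_n(\ell)$ is bounded. Apply Theorem 3.1. □

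**Remark 5.1.** Theorem 5.2 concerns the existence of a plan under a given tail bound. It does not assert that every plan with a heavy enough tail attains the rate $n^{-1}$. For a given plan, we have found the exact rate only under Assumption A. The constants have not been optimized, and the one in Corollary 5.1(b) depends on $N_0$ and $\delta$.
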